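# A Sharp Bound on the Number of Parallel Search Rounds in the Simplified Kohlberg Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplified Kohlberg criterion decides in at most $n-1$ iterations whether an imputation $x$ of an $n$-player game is the nucleolus. Each iteration searches for the coalitions of largest excess at $x$ outside a linear subspace. We determine how far the number of iterations can be reduced by a randomized algorithm that explores the game only through such searches at $x$. The algorithm may choose its subspaces freely, make $q$ searches per round, and compute without limit between rounds. For $q=n^{a/2}$ with $\ln q\le n^{o(1)}$, the optimal number of rounds is
$$(1+o(1))\,n\int_0^1\frac{d\mu}{1+\lfloor a\mu\rfloor}.$$
Thus $n-1$ is asymptotically optimal even with $\sqrt n$ searches per round. With $n$ searches per round the optimum is about $3n/4$, and no polynomial number makes it sublinear. The formula is correct up to a constant factor for all $q\le 2^n$. The lower bounds hold for totally balanced games.

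## 1 Introduction

A cooperative game describes what each group of players can earn on its own, and a solution prescribes how to split what they earn together. The players form a set $N=\{1,\dots,n\}$, and each coalition $S\subseteq N$ has a value $v(S)$, with $v(\emptyset)=0$. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$. An *imputation* satisfies $x(N)=v(N)$ and $x_i\ge v(\{i\})$ for all $i$. The *excess* of $S$ is $d(S,x)=v(S)-x(S)$. The *core* consists of the imputations with no positive excess, and a game is *totally balanced* if all its subgames have nonempty cores. The *nucleolus* of Schmeidler [17] is the imputation whose excesses, listed from largest to smallest, are lexicographically minimal.

Kohlberg [8] characterized the nucleolus by one balancedness condition for each excess level, and there may be exponentially many levels. Nguyen [13] reduced the number of iterations to $n-1$ by skipping the coalitions spanned by those already seen; see also Benedek, Fliege and Nguyen [1]. Each iteration then has to find the coalitions of largest excess outside a subspace. This search, called *linear subspace avoidance* by Könemann and Toth [9], also underlies nucleolus algorithms for weighted voting games [14] and flow games [10].

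Each subspace is built from the previous answers, so the searches run one after another. We ask whether they have to. Certificate size is well understood: $2n-2$ coalitions determine the nucleolus (Reijnierse and Potters [15]), and this many can be necessary (Blauth et al. [2]). Such bounds do not prevent an algorithm from finding the whole certificate in one round of $2n$ searches. We therefore count rounds of parallel oracle calls, as Karp, Upfal and Wigderson [7] did for matroids. We know of no earlier round lower bound for this search, nor of a general upper bound below $n-1$.

Our contributions concern algorithms that explore the game only by searching at the given imputation.

- We show that polynomially many searches per round still leave $\Omega(n)$ rounds, and that $\sqrt n$ searches per round leave $(1-o(1))n$ (Sections 3.1–3.3).
- We give an algorithm that attains the lower bound, including its leading constant, when the number $q$ of searches per round satisfies $\ln q\le n^{o(1)}$ (Section 3.4). Its computation between rounds is not claimed to be efficient.
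- We determine the optimum up to a constant factor for every $q\le 2^n$. At $q=2^n$ it is $\Theta(\log^2 n)$.

## 2 The Kohlberg criterion and parallel verification

We identify a coalition $S$ with its incidence vector $e(S)\in\{0,1\}^n$. Fix an imputation $x$ and let $T_0=\{\{i\}:x_i=v(\{i\})\}$.

**Definition 1.** A collection $Q$ of coalitions is *$T_0$-balanced* if $e(N)=\sum_{S\in T_0}\gamma_Se(S)+\sum_{S\in Q}\omega_Se(S)$ for some $\gamma_S\ge0$ and $\omega_S>0$.

**Theorem 1 (Kohlberg [8]).** *The imputation $x$ is the nucleolus if and only if, for every real $\epsilon$, the collection $C(\epsilon)=\{S\ne\emptyset,N: d(S,x)\ge\epsilon\}$ is empty or $T_0$-balanced.*

**Definition 2.** A *call* names a linear subspace $L$ with $e(N)\in L\ne\mathbb R^n$. It returns the maximum of $d(S,x)$ over $S\notin L$, together with the collection $\operatorname{top}(L)$ of all maximizers.

A call is step 2 of Algorithm 2 in [13], with a free choice of subspace. That algorithm starts from $L_0=\operatorname{span}\{e(N)\}$ and sets
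$$T_k=\operatorname{top}(L_{k-1}),\qquad L_k=\operatorname{span}(L_{k-1}\cup T_k)$$
until $L_\kappa=\mathbb R^n$, where $\kappa\le n-1$. Let $\epsilon_k$ be the common excess of the *tight set* $T_k$. Then $\epsilon_1>\dots>\epsilon_\kappa$, and by construction
$$T_1\cup\dots\cup T_k\ \subseteq\ C(\epsilon_k)\ \subseteq\ L_{k-1}\cup T_k. \tag{1}$$

**Theorem 2 ([13, 1]).** *The imputation $x$ is the nucleolus if and only if $T_1\cup\dots\cup T_k$ is $T_0$-balanced for every $1\le k\le\kappa$.*

Since this statement was contested in [11], Appendix A recalls its short proof.

**Definition 3.** A *$q$-parallel verifier* is a randomized algorithm that is given $n$, $x$ and $T_0$, and learns anything else about the game only through calls. In each round it makes at most $q$ calls, chosen from the answers of earlier rounds. Its other computation is unrestricted. For every game and imputation, it must decide correctly with probability at least $2/3$ whether $x$ is the nucleolus. We write $R(n,q)$ for the least worst-case number of rounds of such a verifier.

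Theorem 2 gives $R(n,q)\le n-1$. Parallel calls can, however, look ahead.

**Example 1.** Suppose that $T_1=\{S,N\setminus S\}$. Two of the players $1,2,3$ lie on the same side of this partition. Hence one of the hyperplanes $z_1=z_2$, $z_1=z_3$, $z_2=z_3$ contains $T_1$. Calling all three reveals members of a later tight set in the first round, with no knowledge of $S$.

## 3 The optimal number of rounds

For $a\ge0$, define
$$\varphi(a)=\int_0^1\frac{d\mu}{1+\lfloor a\mu\rfloor}.$$
Then $\varphi=1$ on $[0,1]$, and $\varphi(a)=\frac1a\left(1+\frac12+\dots+\frac1a\right)$ for positive integers $a$.

**Theorem 3.** *Let $q=q(n)$ be an integer with $1\le q\le 2^n$, and put $a=2\ln q/\ln n$. As $n\to\infty$:*

*(a) $R(n,q)\le(1+o(1))\,n\varphi(a)$.*

*(b) If $\ln q\le n^{o(1)}$, then $R(n,q)\ge(1-o(1))\,n\varphi(a)$.*

*(c) $R(n,q)=\Omega(n\varphi(a))$, with an absolute implied constant.*

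*The lower bounds hold even if the game is promised to be totally balanced and $x$ to lie in its core.*

| Calls per round | at most $\sqrt n$ | $n$ | $n^2$ | $2^n$ |
|---|---|---|---|---|
| Optimal rounds | $\sim n$ | $\sim\frac34n$ | $\sim\frac{25}{48}n$ | $\Theta(\log^2n)$ |

The formula has the following meaning. When $m$ dimensions remain to be found, a well-chosen hyperplane contains the next tight coalition with probability about $n^{-n/(2m)}$. For random tight coalitions no hyperplane does substantially better. So $n^{a/2}$ calls can look past about $\lfloor am/n\rfloor$ coalitions.

We record three properties of $\varphi$. The function $\varphi$ is nonincreasing, while $a\varphi(a)=\int_0^a ds/(1+\lfloor s\rfloor)$ is nondecreasing. Hence $a'/a\to1$ implies $\varphi(a')/\varphi(a)\to1$. The same integral gives $a\varphi(a)\ge1$ for $a\ge1$, and $\ln(1+a)\le a\varphi(a)\le2\ln(1+a)$.

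For $q<\sqrt n$ we have $R(n,\lceil\sqrt n\,\rceil)\le R(n,q)\le n-1$. It therefore suffices to prove Theorem 3 for $q\ge\sqrt n$, that is, $a\ge1$. We assume this from now on, and take $n$ sufficiently large.

### 3.1 Constructing two games that are hard to tell apart

Let $X_1,\dots,X_\tau$ be coalitions such that $e(N),X_1,\dots,X_\tau$ are linearly independent. Put $c^+(\emptyset)=c^+(N)=0$ and
$$c^+(X_i)=c^+(N\setminus X_i)=1-\frac{n-i}{n^2}\qquad(1\le i\le\tau),$$
and let $c^+(S)=1$ for all other $S$. Let $c^-$ agree with $c^+$, except that $c^-(N\setminus X_\tau)=1$. Define $v^\pm(S)=|S|-c^\pm(S)$ and $x=(1,\dots,1)$. The excess of $S$ at $x$ is $-c^\pm(S)$.

**Lemma 1.** *(a) Both games are totally balanced, $x$ lies in both cores, and $T_0=\emptyset$.*

*(b) The imputation $x$ is the nucleolus of $v^+$ but not of $v^-$.*

*(c) Let $L$ be called, and suppose that the first index $i$ with $X_i\notin L$ exists and is less than $\tau$. Then both games return $\{X_i,N\setminus X_i\}$, with excess $-1+(n-i)/n^2$.*

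*Proof.* (a) Let $c$ be either of $c^\pm$. It takes values in $[1-1/n,1]$ on nonempty proper coalitions. In the subgame on $S$, give each player $1-c(S)/|S|$. A nonempty $U\subsetneq S$ receives at least $|U|-(1-1/n)\ge|U|-c(U)$, so this is a core allocation. For $S=N$ it equals $x$. Finally, $x_i>v^\pm(\{i\})$.

(b) In $v^+$, every nonempty $C(\epsilon)$ is a union of complementary pairs, and so is balanced. In $v^-$, one such collection is $\{X_i,N\setminus X_i:i<\tau\}\cup\{X_\tau\}$. Balancing weights for it would put $X_\tau$ in the span of $e(N),X_1,\dots,X_{\tau-1}$, which is impossible. Apply Theorem 1.

(c) The subspace $L$ contains $\emptyset$ and $N$, and it contains a coalition exactly when it contains the complement. The claim follows from the order of the excesses. ∎

We shall choose the $X_i$ at random. A verifier can then advance quickly only by naming a subspace that contains both the coalitions it has seen and several that it has not.

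### 3.2 Bounding the number of coalitions in a subspace

Let $p$ be an odd prime. For $u\in\mathbb F_p^n$, write $\rho(u)=\Pr[u(X)=0]$, where $X$ is a uniformly random coalition.

The next lemma is a counting bound of inverse Littlewood–Offord type, in the line of Nguyen and Vu [12] and Ferber et al. [5]. The greedy selection in its proof comes from Campos et al. [4], and the use of Fourier analysis with sumset growth goes back to Halász [6]. We prove the form we need, since its dependence on $\ell$ determines the leading constant in Theorem 3.

**Lemma 2.** *Let $\ell\ge1$ be an integer and let $2/p<\rho\le1$. The number of $u\in\mathbb F_p^n$ with $\rho(u)\ge\rho$ is at most*
$$(np+1)^{8\ell^2\ln p}\left\lfloor1+\frac{2}{\ell\rho}\right\rfloor^n.$$

*Proof.* Fix such a $u$. Let $\xi_1,\dots,\xi_n$ be independent, each equal to $0$ with probability $3/4$ and to each of $\pm1$ with probability $1/8$. For $I\subseteq N$ and $\theta\in\mathbb F_p$, put
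$$Y_I=\sum_{i\in I}\xi_iu_i,\qquad F_I(\theta)=\prod_{i\in I}\Bigl(1-\tfrac12\sin^2\tfrac{\pi\theta u_i}{p}\Bigr).$$
Fourier inversion gives
$$\Pr[Y_I=z]=\frac1p\sum_\theta F_I(\theta)\cos\frac{2\pi\theta z}{p}. \tag{2}$$
Let $r(I)=\Pr[Y_I=0]$. Since $F_I\ge0$ and $F_I(0)=1$, we have $r(I)\ge1/p$. The inequality $|\cos\alpha|\le1-\frac12\sin^2\alpha$ also gives
$$\rho\le\rho(u)\le\frac1p\sum_\theta\prod_{i\in N}\Bigl|\cos\frac{\pi\theta u_i}{p}\Bigr|\le r(N)\le r(I). \tag{3}$$

Start from $I=\emptyset$. While some $i\notin I$ has $r(I\cup\{i\})<(1-\frac1{8\ell^2})\,r(I)$, add it to $I$. Because $r(\emptyset)=1$ and $r\ge1/p$, the final set satisfies $|I|\le8\ell^2\ln p$.

For this $I$, define a probability distribution $\nu(\theta)=F_I(\theta)/(p\,r(I))$, and put
$$\|z\|=\Bigl(\sum_\theta\nu(\theta)\sin^2\frac{\pi\theta z}{p}\Bigr)^{1/2},\qquad A=\Bigl\{z\in\mathbb F_p:\|z\|\le\frac1{2\ell}\Bigr\}.$$
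For $i\notin I$ we have $r(I\cup\{i\})/r(I)=1-\|u_i\|^2/2$. The stopping rule therefore gives $u_i\in A$.

The function $\|\cdot\|$ is subadditive, by $|\sin(\alpha+\beta)|\le|\sin\alpha|+|\sin\beta|$ and Minkowski's inequality. So every $z$ in the $\ell$-fold sumset $\ell A$ has $\|z\|\le1/2$. By (2) and (3), such a $z$ satisfies
$$\Pr[Y_I=z]=r(I)\,(1-2\|z\|^2)\ge\rho/2.$$
Hence $|\ell A|\le2/\rho<p$. The Cauchy–Davenport inequality $|\ell A|\ge\min\{p,\ \ell(|A|-1)+1\}$ now yields $|A|\le1+2/(\ell\rho)$.

The set $A$ depends only on $I$ and $(u_i)_{i\in I}$. There are at most $(np+1)^{8\ell^2\ln p}$ choices for these data, and then at most $|A|^n$ choices for the other coordinates. ∎

Fix a cutoff $M$ with $n^{3/4}\le M\le n/4$, to be chosen later, and set
$$\ell=\Bigl\lfloor\frac{M}{\sqrt n\,\ln^2n}\Bigr\rfloor,\qquad b=\frac{\ell}{30}.$$
For large $n$ we have $n^{1/5}\le b\le\sqrt n$.

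**Lemma 3.** *Let $n/\ln n\le t\le n-M$ and $m=n-t$. Let $X_1,\dots,X_t$ be independent uniformly random coalitions. With probability at least $1-2^{-t/2}-(n+1)2^{-n}$, every proper subspace of $\mathbb R^n$ containing $X_1,\dots,X_t$ contains at most a fraction $b^{-n/m}$ of all coalitions.*

*Proof.* Put $\rho_0=b^{-n/m}$, and take a prime $p$ with $n^{n/m}\le p\le2n^{n/m}$. Then $\rho_0\ge p^{-1/2}>2/p$ and $3/\ell>2/p$.

Suppose that a subspace violates the conclusion. The coalitions in it span a proper rational subspace, so they are all orthogonal to an integer vector whose entries have greatest common divisor $1$. Modulo $p$, this is a nonzero $u$ with $\rho(u)\ge\rho_0$ and $u(X_1)=\dots=u(X_t)=0$. It thus suffices to bound the sum of $\rho(u)^t$ over nonzero $u$ with $\rho(u)\ge\rho_0$.

We have $\ln(np+1)\le3\ln p$ and $\ln p\le2(n/M)\ln n$. The first factor in Lemma 2 is therefore at most
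$$\exp(24\ell^2\ln^2p)\le\exp(96n/\ln^2n)\le2^{t/2}.$$

By Lemma 2, at most $2^{t/2}$ vectors have $\rho(u)\ge3/\ell$. Every nonzero $u$ has $\rho(u)\le1/2$, as one sees by toggling a player $i$ with $u_i\ne0$. These vectors contribute at most $2^{-t/2}$.

Divide the other vectors into classes $\rho\le\rho(u)<2\rho$, where $\rho=2^i\rho_0<3/\ell$ and $i\ge0$. Since $\rho(u)\ge2^{-n}$ always holds, at most $n+1$ classes are nonempty. By Lemma 2, each contributes at most
$$2^{t/2}\Bigl(\frac5{\ell\rho}\Bigr)^n(2\rho)^t\le\Bigl(\frac{15}{\ell}\Bigr)^n\rho_0^{-m}=\Bigl(\frac{15b}{\ell}\Bigr)^n=2^{-n}.$$
Adding the contributions proves the lemma. ∎

### 3.3 Bounding the number of rounds from below

We cut the random sequence into blocks that are just too long to be guessed. Put
$$\delta=\frac1{\ln n},\qquad a_1=\frac{\ln(q/\delta)}{\ln b},\qquad g(m)=1+\Bigl\lfloor\frac{a_1m}{n}\Bigr\rfloor.$$
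Let $m_0=n-\lceil n/\ln n\rceil$ and $m_s=m_{s-1}-g(m_{s-1})$, and let $J$ be the first index with $m_J<M$. Since $q\le2^n$, we have $a_1=O(n/\ln n)$. Hence $g(m)\le m/2$ for $m\ge M$, and so
$$m_s\ge m_{s-1}/2\quad(1\le s\le J),\qquad m_J\ge M/2. \tag{4}$$

**Lemma 4.** *A $q$-parallel verifier needs more than $(1-\sqrt\delta)J$ rounds, even if it only has to be correct on the games of Section 3.1.*

*Proof.* Suppose that a verifier uses at most $(1-\sqrt\delta)J$ rounds. Put $t_s=n-m_s$ and $\tau=t_J+1$, and draw $X_1,\dots,X_\tau$ independently and uniformly.

An $i$-dimensional subspace contains at most $2^i$ coalitions, since its projection onto some $i$ coordinates is injective. Thus $e(N),X_1,\dots,X_\tau$ are linearly independent except with probability at most $2^{\tau+1-n}$. By (4), this is $o(1)$.

For $1\le s\le J$, let *block $s$* consist of the $X_i$ with $t_{s-1}<i\le t_s$. Let $E_s$ be the event that the conclusion of Lemma 3 holds for $t=t_{s-1}$. All the events $E_s$ hold together with probability $1-o(1)$.

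Fix the verifier's random bits, reveal $X_1,\dots,X_{t_0}$, and simulate each round as follows.

1. The verifier names its subspaces.
2. Reveal the next block. Call it *covered* if one of the named subspaces contains every coalition revealed so far, including this block. Repeat until a block is not covered.
3. Every named subspace now omits a revealed coalition. Answer the calls by the rule in Lemma 1(c).

The simulation *fails* if it needs a block after block $J$. If the answers ever fit no game of Section 3.1, we let the verifier stop.

The coalitions $X_1,\dots,X_{t_{s-1}}$ determine whether $E_s$ holds, whether block $s$ gets revealed, and which subspaces are pending at that moment. Condition on these coalitions, and suppose that $E_s$ holds and the block is revealed. With $m=m_{s-1}$, the block consists of $g(m)>a_1m/n$ fresh coalitions. It is therefore covered with probability at most
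$$q\,b^{-(n/m)g(m)}\le q\,b^{-a_1}=\delta.$$
So the number $Z$ of covered blocks $s$ for which $E_s$ holds has expectation at most $\delta J$.

Each round has at most one uncovered block. If the simulation fails and all $E_s$ hold, then $Z\ge\sqrt\delta J$. By Markov's inequality, the simulation fails with probability at most $\sqrt\delta+o(1)=o(1)$.

If the vectors are independent and the simulation does not fail, Lemma 1(c) shows that it reproduces the verifier's run on both $v^+$ and $v^-$. Averaging over the random bits, the two outputs agree with probability $1-o(1)$. However, by Lemma 1(b) the correct outputs differ. For every independent tuple, the two runs with common random bits are both correct with probability at least $1/3$. This is a contradiction. ∎

*Proof of Theorem 3(b) and (c).* Since $g$ is nondecreasing,
$$\Gamma:=\int_M^{m_0}\frac{dm}{g(m)}\le\sum_{s=1}^J\frac{g(m_{s-1})}{g(m_s)}.$$
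Each term is at most $1+g(m_{s-1})-g(m_s)$. Each term is also at most $2$, by (4) and $g(2m)\le2g(m)$. Therefore
$$J\ge\Gamma-a_1\qquad\text{and}\qquad J\ge\Gamma/2. \tag{5}$$

For (b), choose $M=n/(a\ln n)=n^{1-o(1)}$. Then $\ln b=(\frac12-o(1))\ln n$, so $a_1=(1+o(1))a$. The integral of $1/g$ over $[0,n]$ equals $n\varphi(a_1)=(1+o(1))\,n\varphi(a)$.

The interval $[m_0,n]$ accounts for at most a fraction $(n-m_0)/n=o(1)$ of this integral, because $1/g$ is nonincreasing. The interval $[0,M]$ accounts for at most $M$. Both $M$ and $a_1$ are $o(n/a)$, and $n/a\le n\varphi(a)$. By (5), $J\ge(1-o(1))\,n\varphi(a)$, and Lemma 4 gives (b).

For (c), choose $M=n^{3/4}$. Then $a_1=(2+o(1))a$ and $1\le a_1\le n$. We obtain
$$\Gamma\ge\int_M^{n/2}\frac{dm}{1+a_1m/n}=\frac n{a_1}\ln\frac{1+a_1/2}{1+a_1n^{-1/4}}\ge\frac n{a_1}\ln\Bigl(1+\frac{\min\{a_1,n^{1/4}\}}6\Bigr).$$
The minimum is at least $a_1^{1/4}$. Hence $\Gamma=\Omega(n\ln(1+a)/a)=\Omega(n\varphi(a))$. Now (5) and Lemma 4 give (c). The last sentence of Theorem 3 follows from Lemma 1(a). ∎

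**Remark.** For $q\le2^{n/2}$, the lower bounds remain valid if the verifier may also ask for $q$ individual values $v(S)$ in each round. In the simulation, answer as though the unrevealed $X_i$ were absent. An answer is wrong only if $S$ or its complement is an unrevealed $X_i$. Over at most $n$ rounds, this has probability at most $2n^2q\,2^{-n}=o(1)$.

### 3.4 An algorithm attaining the bound

The algorithm needs hyperplanes that contain all the coalitions found so far and have a fair chance of containing several unknown ones. We obtain them from a randomized form of the pigeonhole proof of Siegel's lemma. Put $w=3\sqrt{n\ln n}$.

**Lemma 5.** *Let $B$ be a collection of $n-m$ coalitions, where $1\le m\le n-1$. There is a distribution $\mathcal D_B$ on integer vectors $u$ vanishing on $B$ with the following property. If $j\ge0$ is an integer with $(8w)^{jn/m}\le2^n$, then for every collection $D$ of at most $j$ coalitions,*
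$$\Pr\bigl[u\ne0\text{ and }u(S)=0\text{ for all }S\in D\bigr]\ge\tfrac18(8w)^{-jn/m}.$$

*Proof.* Let $K=\lceil(4w)^{n/m}/w\rceil$ and $\Lambda=wK$, so that $(4w)^{n/m}\le\Lambda\le(8w)^{n/m}$. Call $y\in\{1,\dots,K\}^n$ *typical for $S$* if
$$\bigl|y(S)-|S|(K+1)/2\bigr|\le K\sqrt{n\ln n}.$$
On such vectors, $y(S)$ takes at most $\Lambda$ values. By Hoeffding's inequality, a uniform $y$ fails to be typical for a given $S$ with probability at most $2/n^2$.

Let $\Omega$ be the set of vectors typical for all $S\in B$. Then $|\Omega|\ge K^n/2$. Partition $\Omega$ by the values $(y(S))_{S\in B}$ into at most $\Lambda^{n-m}$ classes. Draw $y$ uniformly from $\Omega$, draw $y'$ uniformly from the class of $y$, and let $u=y-y'$. This defines $\mathcal D_B$, and $u$ vanishes on $B$. The probability that $u=0$ is the number of classes divided by $|\Omega|$, so
$$\Pr[u=0]\le\frac{2\Lambda^{n-m}}{K^n}=\frac{2w^n}{\Lambda^m}\le2\cdot4^{-n}\le\tfrac18(8w)^{-jn/m}. \tag{6}$$

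The hypothesis on $j$ implies $j<m$. Hence $y$ is typical for all $S\in D$ with probability at least $1-4/n\ge1/2$. Let $\pi$ be the conditional probability of this event given the class. Given the class, $y$ and $y'$ are independent and identically distributed. By the Cauchy–Schwarz inequality, they agree on all $S\in D$ with probability at least $\pi^2\Lambda^{-j}$.

Since $\mathbb E[\pi^2]\ge1/4$, the vector $u$ vanishes on $D$ with probability at least $\frac14(8w)^{-jn/m}$. Subtracting (6) completes the proof. ∎

The algorithm does not find the tight sets in order. As in Borůvka's spanning tree method [3] and its matroid versions [18], it collects members of an optimal basis in whatever order they appear. Put
$$q'=\frac{q}{96\ln q},\qquad a_2=\frac{\ln q'}{\ln(8w)}.$$
Since $q\ge\sqrt n$, we have $a_2\le a$ and $a_2=(1-o(1))a$.

> **Algorithm 1: Parallel verification of the nucleolus.**
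>
> **Input:** $n$, $x$, $T_0$, and access to calls.
> **Output:** Whether $x$ is the nucleolus.
>
> 1. Set $B=\{N\}$.
> 2. While $|B|<n$, perform the following round. Draw $q$ independent vectors from $\mathcal D_B$, and call $u^\perp$ for each nonzero vector $u$ drawn. Add the lexicographically first member of each answer to $B$, and record its excess. If $|B|<n$ after $\lfloor n\varphi(a_2)\rfloor$ rounds, stop with an arbitrary output.
> 3. Compute $L_0,\dots,L_{\kappa-1}$ from $B$ and the recorded excesses. Call them, $q$ at a time, to obtain $T_1,\dots,T_\kappa$.
> 4. Decide by Theorem 2.

*Proof of Theorem 3(a).* We first show that step 3 is possible. Order the coalitions with $N$ first and the others by decreasing excess, breaking ties lexicographically. Let $G$ consist of the coalitions not spanned by their predecessors. It is a basis of $\mathbb R^n$.

The coalition selected from $\operatorname{top}(L)$ is the first one outside $L$. All its predecessors lie in $L$, so it belongs to $G$. Thus $B\subseteq G$ throughout, and $B=G$ when step 3 is reached.

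For the same reason, $\epsilon_k$ is the largest excess of a member of $G$ outside $L_{k-1}$. By (1), $L_k$ is spanned by $N$ and $C(\epsilon_k)$. It is therefore spanned by $N$ and the members of $G$ with excess at least $\epsilon_k$. These two facts determine all the $L_k$ recursively, without further calls. By Theorem 2, the output is correct whenever step 3 is reached.

Now consider a round that starts with $|B|=n-m$, and let $j=\lfloor a_2m/n\rfloor$. Then $(8w)^{jn/m}\le q'\le2^n$, so Lemma 5 applies and $j<m$. Moreover $j+1\le2a=4\ln q/\ln n$. For the analysis, we can therefore split the draws into $j+1$ groups, each of size at least $\lfloor24q'\ln n\rfloor\ge16q'\ln n$.

Examine the groups in turn. Let $D$ be the set of new coalitions produced by the earlier groups of this round. Say that the present group *fails* if $|D|\le j$ and none of its nonzero vectors vanishes on $D$. By Lemma 5, the conditional probability of failure is at most
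$$\Bigl(1-\frac1{8q'}\Bigr)^{16q'\ln n}\le n^{-2}.$$
If a nonzero $u$ vanishes on $B\cup D$, its call returns a coalition outside $B\cup D$. A round without failure therefore adds at least $j+1$ coalitions. It follows that at most $n-1$ groups are examined up to the first failure or the end of step 2. So no group fails, except with probability at most $1/n$.

Suppose that no group fails. Give each integer $i\in\{1,\dots,n-1\}$ the weight $1/(1+\lfloor a_2i/n\rfloor)$. A round starting at $m$ takes $n-|B|$ past the values $m,m-1,\dots,m-j$, each of weight at least $1/(j+1)$. The number of rounds needed to reach $|B|=n$ is thus at most
$$\sum_{i=1}^{n-1}\frac1{1+\lfloor a_2i/n\rfloor}\le n\varphi(a_2)=(1+o(1))\,n\varphi(a),$$
and step 3 is reached. That step takes at most $n/q+1$ rounds. This is $o(n/a)$, and hence $o(n\varphi(a))$. ∎

**Remark.** Randomness saves at most a factor $2+o(1)$, and nothing asymptotically when $a\to\infty$. For $q<n^2$ the first claim follows from Theorem 2, since $\varphi(a)\ge25/48$.

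For $q\ge n^2$, use $q'=q/(16na)$ in the definition of $a_2$. The $q$ draws then fail for a given $D$ with probability at most $e^{-2na}$, and there are at most $e^{na}$ collections $D$ of size at most $j$. So for each $B$ one fixed list of vectors works for all $D$. This list always yields more than $j$ new coalitions, since otherwise we could take $D$ to be the set of all of them. Finally, the new value of $a_2$ is at least $(\frac12-o(1))a$, and it is $(1-o(1))a$ if $a\to\infty$.

## 4 Conclusion

We have measured how sequential the simplified Kohlberg criterion is. Among algorithms that explore the game only by subspace-avoiding searches at the candidate imputation, its $n-1$ iterations are asymptotically optimal even against $\sqrt n$ searches per round. With $n^{a/2}$ searches per round, for a fixed positive integer $a$, the optimal number of rounds is asymptotically $\frac na(1+\frac12+\dots+\frac1a)$.

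Our lower bounds do not cover searches at other payoff vectors, or the congruence-constrained searches of [9, 14]. We leave open the number of rounds in those models, and whether the hyperplanes of Algorithm 1 can be chosen in time polynomial in $n$ and $q$.

## Appendix A: Proof of the simplified criterion

We prove Theorem 2. Kohlberg [8] uses the following consequence of Farkas' lemma (for which see [16]). A nonempty collection $Q$ of nonempty coalitions is $T_0$-balanced if and only if every $y$ with $y(N)=0$ that is nonnegative on $T_0\cup Q$ vanishes on $Q$. Below, all vectors $y$ satisfy $y(N)=0$ and are nonnegative on $T_0$. Write $H_k=T_1\cup\dots\cup T_k$.

Suppose that every $H_k$ is $T_0$-balanced, and let $C(\epsilon)$ be nonempty. Take the largest $k$ with $\epsilon_k\ge\epsilon$. Then $H_k\subseteq C(\epsilon)\subseteq L_k$. If $y$ is nonnegative on $C(\epsilon)$, it vanishes on $H_k$, hence on $L_k$, hence on $C(\epsilon)$. By Theorem 1, $x$ is the nucleolus.

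Conversely, let $x$ be the nucleolus, and argue by induction on $k$. If $y$ is nonnegative on $H_k$, then it vanishes on $L_{k-1}$. For $k=1$ this holds because $y(N)=0$, and for $k>1$ it follows from the induction hypothesis. By (1), $y$ is nonnegative on $C(\epsilon_k)$. Theorem 1 then shows that $y$ vanishes on $C(\epsilon_k)$, which contains $H_k$. Hence $H_k$ is $T_0$-balanced. ∎
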